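# Imprecise MDP Approximations of Noisy Euclidean MDPs Converge to the Optimal Cost at All but Countably Many Noise Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partition of the state space turns a Euclidean Markov decision process into a finite imprecise one, which bounds the optimal cost from both sides. Jaeger, Bacci, Bacci, Larsen and Jensen conjectured that these bounds converge under refinement over an unbounded horizon. We study this question for compact state spaces and finitely many actions. Costs and transitions are piecewise Lipschitz, the latter in total variation, and raising a noise level widens the supports of the transitions. Partitions respect the pieces and the zero sets of the cost. No discounting, absorption or ergodicity is assumed.

For each initial state, we prove the conjectured convergence at all but countably many noise levels. The exceptions can be dense. At almost every level at which the optimal cost is finite everywhere, the gap is at most linear in the granularity. Outside a countable set of levels, the upper bounds also converge for long-run average cost and for the probability of violating any ω-regular property. In the last case the limit is the optimum over finite-memory strategies, and this restriction cannot be removed.

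## 1 Introduction

A Markov decision process (MDP) describes a controller acting in a random environment. When the states are physical quantities, they form a subset of $\mathbb R^K$, and one speaks of a Euclidean MDP (EMDP). A standard way to obtain guarantees is to cut the state space into finitely many regions and let an adversary choose the position within each region. The resulting imprecise MDP (IMDP) gives a lower and an upper bound on the optimal cost, and a strategy whose cost is at most the upper bound.

Jaeger et al. [10] proved that these bounds are correct, and that for continuous models they become tight over any fixed horizon. Their Conjecture 1 asserts the same for the total cost of unbounded runs. The underlying question is whether partitioning is a *complete* method: if a good controller exists, will refinement find and certify one?

To see the difficulty, consider a walker that moves from $x$ to $x+d(a)+\theta w$, where $a$ is its action and $w$ is uniform on a square. This is the semi-random walk of [10], but suppose that there is no deadline and the walker must patrol next to a failure area forever. An optimal strategy may let the noise square touch that area. The adversary can then push the square slightly across. The error in one step is tiny, but repeated forever it makes failure certain.

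Our approach is to vary the noise level $\theta$. A strategy designed for level $\theta'$ has room to spare at every lower level, and this room absorbs the discretization error. The strategy may also depend on the noise to make progress, but if it has finite memory, this dependence survives a small decrease of the level. Whatever is achievable at $\theta'$ is therefore nearly certifiable on an interval of levels just below $\theta'$. Only countably many levels escape these intervals.

For the noise families of Definition 1 and a fixed initial state, we obtain the following results.

- **Total cost.** Both bounds converge to the optimum at all but countably many levels (Corollary 1). Any prescribed countable subset of an interval of levels can be among the exceptions (Example 1).
- **Rate.** At almost every level with finite optimal total cost, the upper bound has error $O(\delta)$ at granularity $\delta$. The lower bound has this rate whenever the optimal cost is finite at all states (Theorems 2 and 3). The constants depend on the model and the level.
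- **Synthesis.** At all but countably many levels, refinement yields certified near-optimal strategies for average cost, and for all ω-regular properties relative to finite-memory strategies. If such a strategy satisfies the property almost surely, a finite refinement certifies probability one (Theorem 1 and Corollary 2).

*Related Work.* Gracia and Lahijanian [6,7] prove asymptotic optimality of uncertain MDP abstractions for temporal specifications over a fixed finite horizon. Results for unbounded horizons use discounting or ergodicity [17], or require absorbing sets to be excluded or handled separately [8,20]. Dutreix et al. [5] and Majumdar et al. [15] give sound synthesis methods for ω-regular properties. The latter obtain a lower bound on the optimal satisfaction probability and describe its exact characterization as open. The robust completeness of Meng and Liu [16] compares an abstraction with a system subject to additional perturbations. Our limit is the value of the given system itself.

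The idea of discarding countably many noise levels appears in Braverman, Grigo and Rojas [2]. They compute the ergodic measures of an uncontrolled system, using the fact that their number is monotone in the level. With control there are uncountably many closed-loop systems, and the optimal one changes with the level. One therefore cannot take the union of their exceptional sets. To our knowledge, completeness of optimal control for the present class was not known.

Several tools are borrowed. Lemma 6 is in the tradition of perturbation bounds for uniformly ergodic chains [11], and Lemma 7 is an occupation measure argument as in [13]. The use of almost-everywhere differentiability resembles Struwe's monotonicity trick [19]. Example 2 adapts a phenomenon known from countable MDPs [12].

## 2 Euclidean MDP and Noise Levels

An EMDP consists of a compact set $\mathcal S\subseteq\mathbb R^K$, a finite set $Act$, a Borel transition kernel $T(s,a)$ on $\mathcal S$, and a Borel cost $c(s,a)\ge0$. Goal states, if present, form an absorbing set of cost zero. Discrete modes are encoded by an extra coordinate. We write $d_{tv}(\mu,\mu')=\sup_A|\mu(A)-\mu'(A)|$, and $\mu\ll\mu'$ for absolute continuity.

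**Definition 1 (Noise family).** Let $\Theta$ be a bounded open interval. A *noise family* consists of EMDPs $\mathcal M_\theta$, $\theta\in\Theta$, that differ only in their kernels $T_\theta$, a finite Borel partition of $\mathcal S$ into *zones*, and a constant $L$. For all $s,s'$ in a common zone, all actions $a$ and all $\theta,\theta'\in\Theta$, we require:

- **(N1)** $d_{tv}(T_\theta(s,a),T_{\theta'}(s',a))\le L(\|s-s'\|+|\theta-\theta'|)$.
- **(N2)** $T_\theta(s,a)\ll T_{\theta'}(s',a)$ whenever $\theta'\ge\theta+L\|s-s'\|$.
- **(N3)** $|c(s,a)-c(s',a)|\le L\|s-s'\|$, and $c(s,a)=0$ if and only if $c(s',a)=0$.

The Lipschitz conditions are piecewise, quantitative versions of the continuity assumed in [10]. Condition (N2) says that a little more noise covers a small displacement of the state. Costs are bounded, say by $c_{\max}$.

**Lemma 1.** *Let $B\subset\mathbb R^d$ be compact and convex with $0$ in its interior. Let $w$ have a density that is zero outside $B$, Lipschitz on $B$ and positive on its interior. For each zone $R$ and action $a$, let $f_{R,a}:R\to\mathbb R^d$ be Lipschitz, and let $\Gamma_{R,a}$ be any Borel kernel from $\mathbb R^d$ to $\mathcal S$. Then*
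$$T_\theta(s,a)=\mathbb E\,\Gamma_{R,a}\big(f_{R,a}(s)+\theta w\big)\qquad(s\in R)\tag{1}$$
*satisfies (N1) and (N2) on every interval $\Theta$ with compact closure in $(0,\infty)$.*

Thus nonlinear hybrid systems with uniform, triangular or truncated Gaussian noise are included. The kernel $\Gamma$ can clip the state, reset it or switch modes. With $f(s)=s$, the lemma also covers arbitrary measurable dynamics whose state is jittered by $\theta w$ before each step.

**Definition 2 (Strategy, Objective).** A strategy chooses actions measurably, possibly using the history and randomization. It has *finite memory* if it is given by a finite set $M$, an initial element of $M$, and Borel probabilities $\sigma(a,m'\mid s,m)$ for the action and the next memory state. For a run $s_0a_0s_1a_1\cdots$ from $s_0=s$, the objective $J_\theta(\sigma,s)$ is one of the following:

- *total cost:* $\mathbb E\sum_{t\ge0}c(s_t,a_t)\in[0,\infty]$;
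- *average cost:* $\limsup_n\frac1n\mathbb E\sum_{t<n}c(s_t,a_t)$;
- *parity:* each zone has an integer priority, and $J$ is the probability that the largest priority seen infinitely often is odd.

The *value* $V_\theta(s)$ is the infimum of $J_\theta(\sigma,s)$ over finite-memory strategies.

These strategies observe the exact state and may depend on $\theta$. For the cost objectives, finite memory is no restriction.

**Lemma 2.** *In a noise family, the values for total and average cost equal the infimum over all strategies. For total cost, one stationary strategy is optimal at all states.*

## 3 Imprecise MDP

Let $\mathcal A$ be a finite Borel partition that refines the zones. Its elements are called *regions*, $[s]$ is the region containing $s$, and the granularity $\delta(\mathcal A)$ is the largest diameter of a region. Write $\mu_{\mathcal A}$ for the distribution on $\mathcal A$ induced by a measure $\mu$ on $\mathcal S$.

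**Definition 3 ($\varepsilon$-abstraction).** Let $\varepsilon>0$ and $\theta,\theta+\varepsilon\in\Theta$. An *$\varepsilon$-abstraction* of $\mathcal M_\theta$ assigns to each region $\nu$ and action $a$ a closed set $T^*(\nu,a)$ of distributions on $\mathcal A$ and a closed set $\mathcal C^*(\nu,a)$ of nonnegative costs. For every $s\in\nu$, we require:

- **(A1)** $T_\theta(s,a)_{\mathcal A}\in T^*(\nu,a)$ and $c(s,a)\in\mathcal C^*(\nu,a)$.
- **(A2)** Every $\pi\in T^*(\nu,a)$ satisfies $d_{tv}(\pi,T_\theta(s,a)_{\mathcal A})\le\varepsilon$ and $\pi\ll T_{\theta+\varepsilon}(s,a)_{\mathcal A}$.
- **(A3)** Every $c'\in\mathcal C^*(\nu,a)$ is within $\varepsilon$ of $c(s,a)$, and is zero if $c(s,a)=0$.

The *induced IMDP* of [10] takes the smallest closed sets satisfying (A1). Its *interval hull* admits all distributions whose coordinates lie in the corresponding coordinate ranges. Both are constructed from $\mathcal M_\theta$ alone.

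**Lemma 3.** *In a noise family, the induced IMDP is an $L\delta(\mathcal A)$-abstraction. For kernels of the form (1), its interval hull is an $O(\delta(\mathcal A))$-abstraction.*

**Definition 4 (Lower/Upper bound).** An *adversary* $\alpha$ selects a distribution and a cost from the given sets at every step. It may use the history and randomize. For runs starting in $[s]$, put
$$\mathbb E^{\min}(s)=\inf_{\tau}\inf_\alpha J(\tau,\alpha),\qquad \mathbb E^{\max}(s)=\min_{\tau:\mathcal A\to Act}\ \sup_\alpha J(\tau,\alpha),$$
where the first infimum ranges over all strategies of the IMDP. Let $\underline V^\varepsilon_\theta(s)$ be the infimum of $\mathbb E^{\min}(s)$, and $\overline V^\varepsilon_\theta(s)$ the supremum of $\mathbb E^{\max}(s)$, over all $\varepsilon$-abstractions of $\mathcal M_\theta$.

**Lemma 4.** *Every strategy $\sigma$ of $\mathcal M_\theta$ satisfies $\mathbb E^{\min}(s)\le J_\theta(\sigma,s)$. A minimizer $\tau$ for $\mathbb E^{\max}(s)$ satisfies $J_\theta(\tau,s)\le\mathbb E^{\max}(s)$. In particular, $\underline V^\varepsilon_\theta\le V_\theta\le\overline V^\varepsilon_\theta$.*

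The next lemma lets us work with stationary adversaries, which use one fixed choice for each pair $(\nu,a)$.

**Lemma 5.** *If $\theta+2\varepsilon\in\Theta$, every $\varepsilon$-abstraction can be enlarged to a $2\varepsilon$-abstraction whose transition sets are polytopes. In the enlarged IMDP, for each of the three objectives:*

1. *some stationary adversary forces $J\ge\mathbb E^{\max}$ against every strategy;*
2. *some stationary strategy and adversary together attain $\mathbb E^{\min}$.*

## 4 Approximation by Partitioning

Throughout this section, fix a noise family. Proofs are in Appendix B. The first step transfers the performance of a strategy at one level to all fine abstractions at slightly lower levels.

**Proposition 1.** *Fix one of the three objectives, a level $\theta'$ and a finite-memory strategy $\sigma$. There is $H<\infty$ such that, for all states $s$, levels $\theta$ and accuracies $\varepsilon$ with $2\varepsilon\le\theta'-\theta\le1/H$,*
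$$\overline V^\varepsilon_\theta(s)\le J_{\theta'}(\sigma,s)+H(\theta'-\theta).\tag{2}$$
*For parity, $J_{\theta'}(\sigma,s)=0$ implies $\overline V^\varepsilon_\theta(s)=0$ in the same range.*

Inequality (2) compares different systems. The main theorem compares an abstraction with the system from which it was built.

**Theorem 1.** *Fix one of the three objectives and a state $s$. There is a countable set $D\subset\Theta$ such that, for all $\theta\notin D$,*
$$\lim_{\varepsilon\to0}\overline V^\varepsilon_\theta(s)=V_\theta(s).$$
*The set $D$ can be chosen so that the following also hold for $\theta\notin D$.*

1. *For average cost and parity, the convergence is uniform over all initial states.*
2. *For parity, if a finite-memory strategy has $J_\theta(\sigma,s)=0$, then $\overline V^\varepsilon_\theta(s)=0$ for all sufficiently small $\varepsilon$.*

Discarding a Lebesgue null set of levels gives a rate.

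**Theorem 2.** *Fix one of the three objectives and a state $s$. For almost every $\theta$ at which $V_\theta(s)$ is finite and attained by a finite-memory strategy,*
$$\overline V^\varepsilon_\theta(s)-V_\theta(s)=O(\varepsilon).$$
*For total cost, attainment is automatic.*

Lower bounds on total cost need no exceptional set.

**Theorem 3.** *For total cost, $\underline V^\varepsilon_\theta(s)\to V_\theta(s)$ as $\varepsilon\to0$, for every $\theta$ and $s$. If $V_\theta$ is finite on all of $\mathcal S$, then $V_\theta(s)-\underline V^\varepsilon_\theta(s)=O(\varepsilon)$.*

The convergence statement in Theorem 3 follows readily from the finite-horizon analysis in [10]. The rate requires a further argument. Together, the theorems give the following form of the conjecture.

**Corollary 1.** *Fix a state $s$ of a noise family. Consider the total cost bounds of [10] for the IMDPs induced by partitions $\mathcal A$ that refine the zones.*

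1. *For all but countably many $\theta$, both bounds converge to the optimal expected cost at $s$ along every sequence with $\delta(\mathcal A)\to0$.*
2. *For almost every $\theta$ at which $V_\theta$ is finite everywhere, their difference is $O(\delta(\mathcal A))$.*

When the optimal cost is finite, the procedure "refine until the bounds differ by at most $\eta$" therefore terminates at all but countably many levels, and returns an $\eta$-optimal strategy. Part 2 includes minimizing the probability of ever entering an unsafe set of zones: charge cost one on entry and then stop. The linear order is best possible, since a single step with a nonconstant affine cost already produces a gap of this order.

**Corollary 2.** *For each noise family there is one countable set of levels outside which the following holds for every ω-regular property of the sequence of zones. On the product with a deterministic parity automaton, the satisfaction probability certified by $\varepsilon$-abstractions converges, uniformly in the initial state, to the supremum over finite-memory strategies.*

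## 5 Examples

Both examples have $\Theta=(1,2)$ and kernels of the form (1), with $w$ uniform on $[-1,1]$. The state space is $[-2,2]$ together with a few isolated points, and the zones are its connected components. Both models are continuous in the sense of [10].

### 5.1 Exceptional Levels

**Example 1.** Let $\theta_1,\theta_2,\dots\in(1,2)$ be distinct. Take the graph of the identity on $[1,2]$ and insert a horizontal piece of length $2^{-j}$ at each height $\theta_j$. After translation and constant extension, this gives a 1-Lipschitz function $\varphi$ on $[-2,2]$ that equals $\theta_j$ on an interval $I_j\subseteq[-1,1]$.

Choose a closed nowhere dense set $C_j\subset I_j$ of positive length $|C_j|$ that contains the endpoints of $I_j$. Put $f(x)=\varphi(x)-\operatorname{dist}(x,C_j)$ on $I_j$, and $f=\varphi$ elsewhere. Then $f$ is 2-Lipschitz.

The initial state moves to $x=\theta w$ at no cost. At $x$, action *pay* reaches the goal at cost one. Action *try* is free. It leads to a trap, which costs one per step forever, if $f(x)+\theta w<0$ for a fresh $w$. Otherwise it reaches the goal. The optimal total cost is thus $V_\theta=\Pr(f(\theta w)<\theta)$.

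Let $\theta=\theta_j$, and use any partition into intervals. A region that meets $C_j$ in positive length contains a point with $f<\theta_j$. By choosing this point, the adversary makes *try* infinitely expensive. The abstract strategy must therefore pay on $\{f<\theta_j\}$ and on almost all of $C_j$. Hence
$$\mathbb E^{\max}\ge V_{\theta_j}+\frac{|C_j|}{2\theta_j}$$
at every granularity. So the unrestricted conjecture is false, and "countably many" in Theorem 1 cannot be improved.

### 5.2 Limits for Parity Objectives

**Example 2.** Let $0\le g<1$. The initial state *pass* moves to $\theta w$. At $x\in[-2,2]$, action *stay* moves to a fresh $\theta w$. Action *go* moves to an absorbing state *fail* if $x+g+\theta w<0$, and to *pass* otherwise. The objective is to visit *pass* infinitely often. For $|x|\le\theta$, the risk of *go* is $(\theta-g-x)^+/(2\theta)$.

First let $g=0$. In every memory state in which *go* has positive probability, failure also has positive probability. With finitely many memory states, these risks have a positive lower bound, so $V_\theta=1$. With an unbounded counter, one can use *go* for the $k$-th time only when its risk is below $\eta2^{-k}$. This violates the objective with probability at most $\eta$.

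By Lemma 4, every abstraction at every level then has $\mathbb E^{\min}=0$ and $\mathbb E^{\max}=1$. For parity, Theorem 1 therefore cannot be extended to arbitrary strategies, and Theorem 3 has no analogue.

Now let $g>0$. Using *go* exactly when $x\ge\theta-g$ gives $V_\theta=0$. A strategy that is constant on the cells of a grid loses almost surely unless a grid point lies in $[\theta-g,\theta)$. For a fixed grid, the measure of the set of such levels tends to zero with $g$. So the granularity needed at most levels cannot be bounded in terms of $L$ and the zones alone.

## 6 Conclusion

For noise families, partition refinement is a complete method for unbounded-horizon control at all but countably many noise levels. This holds against all strategies for total and average cost, and against finite-memory strategies for ω-regular properties. For total cost, the lower bounds supply a stopping rule.

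The results do not decide whether a given level is exceptional, and we have not proved convergence of the lower bounds for average cost. Condition (N1) generally excludes systems in which some continuous coordinates evolve without noise. Extending the results to such systems remains open.

## A Doeblin Chains

A kernel $P$ on a Borel space $Z$ is *Doeblin* if there are a finite measure $\phi$ and $\kappa>0$ such that $\phi(A)\le\kappa$ implies $P(z,A)\le1-\kappa$ for all $z$. We use the following classical result [4, Chapter V, §5].

**Doeblin's theorem.** *A Doeblin kernel has finitely many disjoint absorbing sets $E_i$, carrying invariant probabilities $\pi_i$, with the following properties. For some integer $p\ge1$ and constants $C$ and $\gamma<1$,*
$$P^n\Big(z,\bigcup_iE_i\Big)\ge1-C\gamma^n\quad(z\in Z),\qquad d_{tv}\Big(\frac1p\sum_{j<p}P^{n+j}(z,\cdot),\pi_i\Big)\le C\gamma^n\quad(z\in E_i).\tag{3}$$

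A finite-memory strategy in $\mathcal M_\theta$ defines a chain on $Z=\mathcal S\times Act\times M$ with kernel
$$P\big((s,a,m),(ds',a',m')\big)=T_\theta(s,a)(ds')\,\sigma(a',m'\mid s',m).\tag{4}$$
By (N1), the measures $P(z,\cdot)$ have a finite $\frac14$-net in total variation. Let $\phi$ be the sum of its members. Then $\phi(A)\le\frac14$ implies $P(z,A)\le\frac12$, so $P$ is Doeblin. No regularity of $\sigma$ beyond measurability is needed.

Given a kernel $P$ and a cost $c$ on $Z$, call $(\tilde P,\tilde c)$ an *$h$-perturbation* if $\tilde c\ge0$ and, for all $z$,
$$\tilde P(z,\cdot)\ll P(z,\cdot),\qquad d_{tv}(\tilde P(z,\cdot),P(z,\cdot))\le h,\qquad|\tilde c(z)-c(z)|\le h,$$
and $\tilde c(z)=0$ whenever $c(z)=0$.

**Lemma 6.** *Let $P$ be Doeblin, with a bounded measurable cost $c\ge0$ and a measurable priority function of finite range. There is $H$ such that, for every initial law, each of the three objectives and every $h$-perturbation with $h\le1/H$,*
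$$J(\tilde P,\tilde c)\le J(P,c)+Hh.$$
*For parity, $J(P,c)=0$ implies $J(\tilde P,\tilde c)=0$. If the total cost under $(P,c)$ is finite, it is at most $H$.*

*Proof.* **Step 1: The absorbing sets.** Let $\mathcal D$ consist of $\{c>0\}$ and the level sets of the priority function. Let $N_i$ be the union of the $\pi_i$-null members of $\mathcal D$. Replace $E_i$ by the set of its states from which the chain almost surely never visits $N_i$, counting time zero. The new set is absorbing, and it has $\pi_i$-measure one by invariance. Every member of $\mathcal D$ that meets it has positive $\pi_i$-measure.

Put $E=\bigcup_iE_i$. By (3), applied to the original sets, there are $n$ and $\kappa>0$ such that:

- from every state, $E$ is hit within $n$ steps with probability at least $2\kappa$;
- from every state of $E_i$, each member of $\mathcal D$ that meets $E_i$ is hit at one of the times $1,\dots,n$ with probability at least $2\kappa$.

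The $n$-step path laws under $P$ and $\tilde P$ differ by at most $nh$ in total variation. For $h\le\kappa/n$, both statements therefore hold for $\tilde P$ with probability $\kappa$. Under either kernel, the entrance time $\zeta$ of $E$ has expectation at most $t_0=n/\kappa$.

By absolute continuity, every $E_i$ is absorbing for $\tilde P$. For the same reason, an $E_i$ that is entered with probability zero under $P$ is entered with probability zero under $\tilde P$.

**Step 2: The run before absorption.** For bounded measurable $r$ and $\psi$, put
$$v(z)=\mathbb E_z\Big[\sum_{t<\zeta}r(z_t)+\psi(z_\zeta)\Big].$$
Then $\|v\|_\infty\le t_0\|r\|_\infty+\|\psi\|_\infty$. On $E$ we have $v=\psi$, and outside $E$ we have $v=r+Pv\ge r+\tilde Pv-2h\|v\|_\infty$. Optional stopping under $\tilde P$ gives
$$\tilde{\mathbb E}_z\Big[\sum_{t<\zeta}r(z_t)+\psi(z_\zeta)\Big]\le v(z)+2ht_0\|v\|_\infty.\tag{5}$$

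**Step 3: Parity.** Under either kernel, a run that enters $E_i$ almost surely sees infinitely often exactly the priorities present in $E_i$. Apply (5) with $r=0$, and with $\psi$ the indicator of those $E_i$ whose largest priority is odd. If $J(P,c)=0$, these sets are entered with probability zero under both kernels.

**Step 4: Average cost.** Put $g_i=\int c\,d\pi_i$. By (3), the sums $S_k=\sum_{t<k}P^t(c-g_i)$ are bounded in absolute value on $E_i$ by a constant $b$ independent of $k$ and $i$. So the expected averages under $P$ converge to $\mathbb E\,\psi(z_\zeta)$, where $\psi=g_i$ on $E_i$.

The function $u_k=\frac1k\sum_{j=1}^kS_j$ satisfies $|u_k|\le b$ and $u_k-Pu_k=c-g_i-\frac1kPS_k$ on $E_i$. Hence, on $E_i$,
$$\tilde c\le g_i+u_k-\tilde Pu_k+(2b+1)h+b/k.$$
Along the perturbed chain, the terms $u_k-\tilde Pu_k$ telescope in expectation. The cost before $\zeta$ does not affect the average. Letting $k\to\infty$ gives
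$$J(\tilde P,\tilde c)\le\tilde{\mathbb E}\,\psi(z_\zeta)+(2b+1)h.$$
Now apply (5) with $r=0$.

**Step 5: Total cost.** Assume that $J(P,c)$ is finite. If $\{c>0\}$ meets $E_i$, then $g_i>0$, so $E_i$ is entered with probability zero. Thus $c=\tilde c=0$ on every $E_i$ that either chain enters with positive probability. It follows that
$$J(P,c)=\mathbb E\sum_{t<\zeta}c(z_t)\le t_0\|c\|_\infty,\qquad J(\tilde P,\tilde c)\le\tilde{\mathbb E}\sum_{t<\zeta}c(z_t)+ht_0.$$
Apply (5) with $r=c$ and $\psi=0$. ∎

**Lemma 7.** *Fix a level of a noise family. For each $n$, take any strategy and initial state, and let $\mu_n$ be the average of the laws of $(s_t,a_t)$ for $t<n$. Along a subsequence, $\int g\,d\mu_n\to\int g\,d\mu$ for all bounded measurable $g$, where $\mu(ds,a)=\bar\mu(ds)\,q(a\mid s)$, $q$ is a stationary strategy, and $\bar\mu$ is an invariant probability for $q$.*

*Proof.* By (N1), the measures $T_\theta(s,a)$ form a totally bounded set in total variation. Its closed convex hull is compact and contains the law of $s_t$ for every $t\ge1$. The state marginals $\bar\mu_n$ are within $1/n$ of this hull, so a subsequence converges in total variation to some $\bar\mu$.

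Write $\mu_n(ds,a)=\bar\mu_n(ds)\,q_n(a\mid s)$. Pass to a further subsequence on which each $q_n(a\mid\cdot)$ converges weak-* in $L^\infty(\bar\mu)$. The limits have Borel versions that form a strategy $q$, and the asserted convergence follows. Finally, for every Borel set $A$,
$$\Big|\int T_\theta(s,a)(A)\,d\mu_n-\bar\mu_n(A)\Big|\le\frac1n.$$
Taking the limit gives invariance. ∎

## B Proofs

**Proof of Lemma 1.** Fix a zone and an action. Applying $\Gamma$ preserves absolute continuity and does not increase total variation. So it suffices to consider the laws of $f(s)+\theta w$.

Such a law is equivalent to Lebesgue measure on $f(s)+\theta B$. Let $B$ contain the ball of radius $r$ about $0$. For $\theta'\ge\theta$, convexity gives $\theta'B=\theta B+(\theta'-\theta)B$. Hence $f(s)+\theta B\subseteq f(s')+\theta'B$ whenever $\|f(s)-f(s')\|\le r(\theta'-\theta)$. This proves (N2).

Let $\rho$ be the density of $w$, with Lipschitz constant $\ell$ on $B$. Define $\rho_t(z)=(\rho(z)-\ell t)^+$ if $z$ is at distance greater than $t$ from the complement of $B$, and $\rho_t(z)=0$ otherwise. Then $\rho(z+e)\ge\rho_t(z)$ for $\|e\|\le t$. The boundary layer of a convex body has volume $O(t)$, so $\int\rho_t\ge1-O(t)$.

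If $z=(y-f(s))/\theta$ lies in $B$, then $(y-f(s'))/\theta'$ is within $t=O(\|s-s'\|+|\theta-\theta'|)$ of $z$. The densities for $(s,\theta)$ and $(s',\theta')$ therefore both dominate
$$y\mapsto\max(\theta,\theta')^{-d}\,\rho_t\big((y-f(s))/\theta\big).\tag{6}$$
This function has integral at least $1-O(\|s-s'\|+|\theta-\theta'|)$, which proves (N1). ∎

**Proof of Lemma 2.** For total cost, we use the standard theory of nonnegative costs with finitely many actions ([10, Proposition 2 and Theorem 1]; [1, Chapter 9]). The optimal $n$-step costs increase to the optimal total cost over all strategies. This limit solves the Bellman equation, and a stationary strategy that chooses minimizing actions attains it.

For average cost, take any strategy with average cost $J$ from $s$, and apply Lemma 7 to it. Then $\int c\,d\mu\le J$. Let $u(s')$ be the average cost of $q$ from $s'$. It is a limit by Step 4 of Lemma 6, so invariance and bounded convergence give $\int u\,d\bar\mu=\int c\,d\mu$.

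Along the subsequence, $\int u\,d\bar\mu_n\to\int u\,d\bar\mu$. So for each $\eta>0$ there is a time $t$ with $\mathbb E\,u(s_t)\le J+\eta$. By backward induction, some strategy depending only on time and state minimizes $\mathbb E\,u(s_t)$. Follow it for $t$ steps and then switch to $q$. This uses finite memory and has average cost at most $J+\eta$. ∎

**Proof of Lemma 3.** Write $\delta=\delta(\mathcal A)$. For $s,s'\in\nu$, conditions (N1)–(N3) show that $T_\theta(s',a)_{\mathcal A}$ and $c(s',a)$ satisfy (A2) and (A3) at $s$ with $\varepsilon=L\delta$. These conditions are preserved under closure.

Passing to the interval hull adds no new possible successor region. By (6) with $\theta'=\theta$, the measures $T_\theta(s',a)$, $s'\in\nu$, have a common minorant of mass $1-O(\delta)$. Every distribution in the hull dominates the marginal of this minorant on $\mathcal A$. Any two of them are therefore within $O(\delta)$ in total variation. ∎

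**Proof of Lemma 4.** Run a strategy in $\mathcal M_\theta$ and record only regions and actions. Given the record so far, the law of the next region is a mixture of distributions $T_\theta(s',a)_{\mathcal A}$ with $s'$ in the current region. By (A1), the record has the law of a play between a strategy and an adversary of the IMDP. At each step, the true cost lies between the smallest and largest available costs. Both inequalities follow. ∎

**Proof of Lemma 5.** Choose $s_\nu\in\nu$. Admit all distributions that are within $\varepsilon$ of $T_\theta(s_\nu,a)_{\mathcal A}$ and vanish wherever all members of $T^*(\nu,a)$ vanish. This set is a polytope containing $T^*(\nu,a)$. By the triangle inequality and (N2), it satisfies (A2) with $2\varepsilon$.

The adversary may be taken to choose an extreme cost and a possibly random vertex of the polytope. For the upper bound, this gives a finite turn-based stochastic game. Such games have deterministic stationary saddle points, optimal against all strategies, for discounted cost [18], average cost [14] and parity [3]. There are only finitely many deterministic stationary pairs, so one pair is a saddle point for a sequence of discount factors tending to one. By monotone convergence, it is a saddle point for total cost. This proves part 1.

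Part 2 is the special case in which one minimizing player makes both choices. ∎

**Proof of Proposition 1.** Take an $\varepsilon$-abstraction of $\mathcal M_\theta$ and enlarge it by Lemma 5. This can only increase $\mathbb E^{\max}$. Let $(\alpha_T,\alpha_C)$ be the stationary adversary of Lemma 5(1). Lift it to $\mathcal S$ by setting $\tilde c(x,a)=\alpha_C([x],a)$ and
$$\tilde T(x,a)(A)=\sum_{\nu\in\mathcal A}\alpha_T([x],a)(\nu)\,\frac{T_{\theta'}(x,a)(A\cap\nu)}{T_{\theta'}(x,a)(\nu)}.\tag{7}$$
Since $\theta+2\varepsilon\le\theta'$, conditions (A2) and (N2) show that terms with zero denominator have zero weight. We omit them.

The kernel $\tilde T$ has marginal $\alpha_T([x],a)$ on $\mathcal A$, and $\tilde T(x,a)\ll T_{\theta'}(x,a)$. Within each region the two measures are proportional, so
$$d_{tv}\big(\tilde T(x,a),T_{\theta'}(x,a)\big)=d_{tv}\big(\alpha_T([x],a),T_{\theta'}(x,a)_{\mathcal A}\big)\le(1+L)(\theta'-\theta).\tag{8}$$

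Run $\sigma$ with $(\tilde T,\tilde c)$. Given all past regions and actions, the next region has exactly the law prescribed by $\alpha_T$. The recorded run is therefore a play of some randomized, history-dependent strategy against this adversary. Its objective is at least $\mathbb E^{\max}(s)$.

On the other hand, by (8) and (A3), this process is a $(1+L)(\theta'-\theta)$-perturbation of the chain (4) defined by $\sigma$ and $T_{\theta'}$. That chain does not depend on $\theta$ or on the abstraction. Lemma 6 gives both assertions. ∎

**Proof of Theorem 1.** By (N2), an $\varepsilon$-abstraction is also an $\varepsilon'$-abstraction for $\varepsilon'\ge\varepsilon$. So the limit $U(\theta)=\lim_{\varepsilon\to0}\overline V^\varepsilon_\theta(s)$ exists, and $U(\theta)\ge V_\theta(s)$ by Lemma 4. For rational $r$, let $O_r$ be the interior of $\{\theta:U(\theta)<r\}$.

Suppose that $V_{\theta'}(s)<U(\theta')$. Choose a rational $r$ strictly between them, and a finite-memory strategy with $J_{\theta'}(\sigma,s)<r$. By Proposition 1, some interval $(\theta'-h,\theta')$ is contained in $O_r$. But $\theta'\notin O_r$. Hence $\theta'$ is the right endpoint of a connected component of $O_r$. There are countably many $r$, and each $O_r$ has countably many components. This proves the main assertion.

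For part 2, let $O$ be the interior of the set of levels at which $\overline V^\varepsilon_\theta(s)=0$ for all small $\varepsilon$. By the last assertion of Proposition 1, a level with an almost surely winning finite-memory strategy either belongs to $O$ or is the right endpoint of one of its components.

For part 1, remove the exceptional levels of a countable set of states that is dense in every zone. Put $b=c_{\max}+1$, and let $x,x'$ lie in the same zone. With one extra memory state, a strategy started at $x'$ can copy the first decision of a strategy started at $x$. Both objectives are bounded by $b$ and do not depend on the first step. So (N1) gives
$$|V_\theta(x)-V_\theta(x')|\le bL\|x-x'\|.$$
The upper bound $v$ of an enlarged abstraction is the value of a finite game and satisfies $v(\nu)=\min_a\max_{\pi\in T^*(\nu,a)}\sum_{\nu'}\pi(\nu')v(\nu')$. By (A2) and (N1), for small $\varepsilon$,
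$$|v([x])-v([x'])|\le b\,(4\varepsilon+L\|x-x'\|).$$
Convergence on finite nets drawn from the dense set now implies uniform convergence. ∎

**Proof of Theorem 2.** For an integer $H\ge1$, let $A_H$ be the set of levels $\theta'$ at which $V_{\theta'}(s)\le H$ and Proposition 1 holds with constant $H$ for some strategy that is optimal at $s$. These sets cover the levels in the theorem. It suffices to treat $A=A_H\cap I$ for an open interval $I\subseteq\Theta$ of length at most $1/H$.

Put $G(\theta)=V_\theta(s)+H\theta$ for $\theta\in A$. For $\theta<\theta'$ in $A$ and $2\varepsilon\le\theta'-\theta$, Lemma 4 and (2) give
$$0\le\overline V^\varepsilon_\theta(s)-V_\theta(s)\le G(\theta')-G(\theta).\tag{9}$$
Thus $G$ is bounded and nondecreasing on $A$, and it extends to a bounded nondecreasing function on $I$.

By Lebesgue's theorems, every $\theta\in A$ outside a null set is both a point of differentiability of this extension and a density point of the closure of $A$. Fix such a $\theta$. For all small $\varepsilon$, the open interval $(\theta+2\varepsilon,\theta+3\varepsilon)$ meets the closure of $A$, and hence contains some $\theta'\in A$. Then (9) yields
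$$\overline V^\varepsilon_\theta(s)-V_\theta(s)\le3\,(G'(\theta)+1)\,\varepsilon.$$
Attainment for total cost is part of Lemma 2. ∎

**Proof of Theorem 3.** Write $V=V_\theta$. Enlarge an $\varepsilon$-abstraction by Lemma 5, which can only decrease $\mathbb E^{\min}$, and take the stationary pair of Lemma 5(2). Lift its adversary by (7) with $\theta'=\theta+2\varepsilon$. This gives a stationary strategy $\tau$ and data $(\tilde T,\tilde c)$ on $\mathcal S$ with total cost $\tilde J\le\mathbb E^{\min}(s)$. By (8) and (N1), these data are within $h=(2+4L)\varepsilon$ of $(T_\theta,c)$.

**Step 1: Convergence.** Let $V_n$ be the optimal $n$-step cost. Comparing the first $n$ steps gives
$$\tilde J\ge V_n(s)-nh-n^2c_{\max}h.$$
Let $\varepsilon\to0$ and then $n\to\infty$. Since $V_n\uparrow V$, this proves convergence.

**Step 2: Avoiding the zero set has a cost.** Assume now that $V$ is finite everywhere. By Lemma 2 and the last assertion of Lemma 6, $V$ is bounded. Put $F=\{V=0\}$. We claim that for some $n$, every strategy from every state of $\mathcal M_\theta$ satisfies
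$$\mathbb E\sum_{t<n}\big(c(s_t,a_t)+1_F(s_t)\big)\ge1.\tag{10}$$
Otherwise Lemma 7 gives $\mu=\bar\mu q$ with $\int c\,d\mu=0$ and $\bar\mu(F)=0$. Started from $\bar\mu$, the strategy $q$ then has expected cost zero at every step. Hence $V=0$ holds $\bar\mu$-almost everywhere, a contradiction.

**Step 3: The rate.** For small $h$, the process $(\tau,\tilde T,\tilde c)$ satisfies (10) from every state with $\frac12$ in place of $1$. Let $\zeta$ be its entrance time to $F$. Applying this inequality at time $kn$ on the event $\{\zeta\ge kn\}$ gives
$$\tfrac12\tilde{\Pr}(\zeta\ge kn)\le\tilde{\mathbb E}\sum_{kn\le t<(k+1)n}\tilde c(s_t,a_t)+n\,\tilde{\Pr}\big(kn\le\zeta<(k+1)n\big).$$
Summing over $k$, and using $\tilde J\le V(s)$, yields $\tilde{\mathbb E}\,\zeta\le2n(\|V\|_\infty+n)$.

For every state $x$ and action $a$, the Bellman equation implies
$$V(x)\le\tilde c(x,a)+\int V\,d\tilde T(x,a)+h(1+\|V\|_\infty).$$
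Since $V=0$ on $F$, optional stopping at $\zeta$ gives
$$V(s)\le\tilde J+2nh\,(1+\|V\|_\infty)(\|V\|_\infty+n).$$
The constants do not depend on the abstraction, and $h=O(\varepsilon)$. ∎

**Proof of Corollary 1.** The bounds of [10] use stationary adversaries and stationary, possibly randomized, strategies. Their lower bound is therefore at least $\mathbb E^{\min}$, and their upper bound is at most $\mathbb E^{\max}$. By [10, Theorem 3], they enclose the optimal expected cost, which is $V_\theta(s)$ by Lemma 2. By Lemma 3, they lie between $\underline V^\varepsilon_\theta(s)$ and $\overline V^\varepsilon_\theta(s)$ for $\varepsilon=L\delta(\mathcal A)$. Apply Theorems 1–3. ∎

**Proof of Corollary 2.** Every ω-regular property is recognized by a deterministic parity automaton [9]. Add its state as a coordinate, and update it from the zone of the current state. The product is a noise family whose zones are pairs of a zone and an automaton state. Its finite-memory strategies correspond to finite-memory strategies of the original process. There are countably many automata over the alphabet of zones, so the union of the exceptional sets from Theorem 1(1) is countable. ∎
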